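# A SETH-Optimal Procedure for Almost-Sure Model Checking of Linear Time Mu-Calculus

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the complexity of checking finite Markov chains against linear time μ-calculus (νTL) with arbitrary nesting of fixpoints. Suppose that a formula φ has $n$ next operators and that $d\ge 2$ priorities suffice to rank its fixpoints. We decide whether φ holds almost surely in time $(d+1)^n$ times the number of transitions, up to a factor that is polynomial in $|\varphi|$ if φ is guarded or $d$ is fixed. Under the Strong Exponential Time Hypothesis (SETH), the base $d+1$ is optimal for every $d\ge2$. Further, this problem and the comparison of the probability with a rational number are PSPACE-complete, as they are for LTL. This remains true for alternating automata with any Muller condition given by a Boolean circuit. For probabilistic pushdown automata the almost-sure problem is EXPTIME-complete. Finally, under the Exponential Time Hypothesis (ETH), our lower bound rules out the $2^{O(|\varphi|)}$ dependence on the formula that has been claimed for ordinary model checking of νTL.

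## 1 Introduction

Linear time μ-calculus (νTL) [2] combines the next operator with least and greatest fixpoints, and defines all ω-regular properties. Its satisfiability and model checking problems are PSPACE-complete [3], like those of LTL. Its algorithms are nevertheless slower and more intricate than the LTL tableau, since they must follow the unfolding of mutually dependent fixpoints.

Liu, Duan and Tian [1] set out to remove this extra cost. They build a graph on subsets of the closure of a guarded formula φ and put marks on its edges. They claim that model checking then takes time $2^{O(|\varphi|)}$ times a polynomial in the size of the system. We ask their question for systems whose paths are drawn at random, and answer it. A part of the subset graph is correct for almost all paths, and it needs no marks at all. The cost of nesting lies entirely in finding that part.

For LTL, model checking of Markov chains is PSPACE-complete and takes singly exponential time [4], [5], [6]. Bustan, Rubin and Vardi [7] extend these bounds to alternating Büchi automata, which correspond to two priorities. For more priorities, one can first apply the translations of Boker and Lehtinen [8] or Daviaud, Jurdziński and Lehtinen [9]. The exponent of the running time is then polynomial for a fixed number of priorities and quasi-polynomial in general. To our knowledge, neither polynomial space nor singly exponential time has been published for full νTL.

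Our procedure rests on two observations. First, the winning region of a player evolves deterministically when a path is read backwards. Second, if a path contains every finite path of a graph, then its labelling by such a deterministic rule again contains every finite path of a suitable graph. Together they let us run a recursion in the style of McNaughton [10] and Zielonka [11] on finite graphs, although the game is infinite. Each level of the recursion adds one set of next operators, contained in the previous one. Hence $d$ levels cost $(d+1)^n$. The use of backward determinism is inspired by [5], [6], [7].

Our contributions are the following. Here $n$ counts the next operators of φ, $d\ge2$ bounds its index (Definition 1), and $m$ counts the transitions of a finite Markov chain.

- We decide whether φ has probability one, or positive probability, in time $(d+1)^n\cdot m\cdot|\varphi|^{O(1)}$ for guarded φ. For unguarded φ the last factor is $|\varphi|^{O(\log d)}$. The exact probability is then given by a linear system with at most $2^n$ unknowns per state (Theorems 7 and 8).
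- We show that these problems, and comparison with a rational threshold, are PSPACE-complete for νTL and for alternating automata with Muller conditions given by circuits (Theorem 9).
- We show that the almost-sure problem for probabilistic pushdown automata is EXPTIME-complete (Theorem 10).
- We prove that the base $d+1$ cannot be lowered for any $d\ge 2$ under SETH. Under ETH, neither almost-sure nor ordinary model checking can be done in time $2^{o(|\varphi|\log|\varphi|)}$ times a polynomial (Theorem 13). So the algorithm of [1] cannot be both correct and as fast as claimed, unless ETH fails.

Section 2 fixes notation. Section 3 introduces frames and their extensions, and Section 4 gives the decision procedure on frames. Section 5 applies it to model checking. Section 6 proves the lower bounds. Sections 7 and 8 discuss related work and conclude.

## 2 Preliminaries

### 2.1 Syntax and Index of νTL

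Formulas are given by

$$\varphi::= \mathit{true}\mid \mathit{false}\mid p\mid\neg p\mid X\mid\varphi\vee\varphi\mid\varphi\wedge\varphi\mid\bigcirc\varphi\mid\mu X.\varphi\mid\nu X.\varphi .$$

They have the usual semantics on infinite words whose letters are sets of atomic propositions. Input formulas are closed and bind each variable once. The size $|\varphi|$ is the number of nodes of the syntax tree. A formula is *guarded* if a $\bigcirc$ separates every occurrence of a variable from its binder.

**Definition 1.** Let $d\ge2$. A formula has *index at most $d$* if there is a map Ω from its variables to an interval of $d$ consecutive natural numbers such that:

1. Ω is odd on μ-variables and even on ν-variables;
2. $\Omega(X)\ge\Omega(Y)$ whenever $X$ occurs free in the fixpoint formula that binds $Y$.

Alternation-free formulas have index at most 2, and every formula has index at most $|\varphi|+1$. An optimal Ω is found in polynomial time: for each parity of the lowest value, give the variables their least admissible values, innermost first.

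### 2.2 Automata and Games

We work with a model that includes both formulas and alternating automata.

**Definition 2.** An *automaton* $\mathcal A$ has a finite set $Q$ of nodes, an initial node $q_0$, and a family $\mathcal F$ of subsets of $Q$. There are three kinds of nodes.

- A *choice node* belongs to Eve or to Adam and has at least one successor.
- A *test node* carries a literal and has two successors, one for each truth value.
- A *next node* $q$ has one successor $q^+$.

We write $N$ for the set of next nodes and put $n=|N|$.

The game on a word $a_0a_1\ldots$ has positions $(q,i)\in Q\times\mathbb N$. At a choice node, its player picks a successor. At a test node, the letter $a_i$ determines the successor. These moves keep $i$ fixed. At a next node, the play moves to $(q^+,i+1)$.

The *owner* of a nonempty set $C\subseteq Q$ is Eve if $C\in\mathcal F$, and Adam otherwise. A play is won by the owner of the set of nodes that it visits infinitely often. Thus the winner does not depend on any finite prefix. The word is *accepted* if Eve wins from $(q_0,0)$. Accepted languages are ω-regular and hence measurable. All games in this paper are Borel and hence determined [12].

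A formula gives an automaton on the nodes of its syntax tree and two further nodes ⊤ and ⊥, each with a self-loop. Disjunctions belong to Eve and conjunctions to Adam. A binder moves to its body, and a variable moves to its binder. A literal or constant moves to ⊤ or ⊥ according to its truth value.

An occurrence of $X$ has priority $\Omega(X)$. The nodes ⊤ and ⊥ get an even and an odd priority from the interval of Definition 1. All other nodes get its lowest value. Eve owns the sets whose largest priority is even. The following is the standard game semantics.

**Lemma 1** ([13], [14]). *A word satisfies a formula iff the automaton of the formula accepts it.*

### 2.3 Markov Chains and Generic Paths

Graphs are directed and countable, and strongly connected graphs are assumed to have an edge. An infinite path in a strongly connected graph $H$ is *generic* if every finite path of $H$ occurs in it infinitely often.

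A Markov chain $M$ has states $S$, an initial state $s_0$, transition probabilities $\delta(s,s')$, and a letter at each state. We identify it with the graph of its positive transitions. Finite chains are given with rational probabilities, and $|M|$ is the size of their description. We write $\Pr_M(\mathcal A)$ or $\Pr_M(\varphi)$ for the probability that a path from $s_0$ is accepted.

We call $M$ *settling* if, from every state, almost every path has a suffix that is generic in a bottom strongly connected component. It is standard that finite chains are settling. Infinite chains are needed only in Section 5.4.

## 3 Frames and Their Extensions

### 3.1 Covers

**Definition 3.** A *cover* of a graph $H$ is a graph $\hat H$ with an edge-preserving map to $H$ such that:

1. the vertices over each vertex of $H$ form a finite nonempty set;
2. for every edge $v\to v'$ and every $x'$ over $v'$, exactly one $x$ over $v$ has an edge $x\to x'$.

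A *lift* of a path of $H$ is a path of $\hat H$ that is mapped onto it. A *source component* is a strongly connected component that no edge enters from outside.

**Lemma 2.** *Let $\hat H$ be a cover of a strongly connected graph $H$, and let π be generic in $H$.*

*(a) The path π has a lift in every source component of $\hat H$.*

*(b) Every lift of π lies in one source component and is generic in it.*

*Proof.* A finite path of $H$ has exactly one lift ending in a given vertex over its last vertex. Since $H$ is strongly connected, every vertex of $\hat H$ has an ancestor over every vertex of $H$. So a source component contains a lift of each prefix of π, and König's lemma gives (a).

Fix a vertex $v$ of $H$. We first show that every vertex $y$ of $\hat H$ is reachable from a source component. Among the finitely many ancestors of $y$ over $v$, choose $z$ minimal in the reachability preorder. Any ancestor $z'$ of $z$ has an ancestor $z''$ over $v$. By minimality $z$ reaches $z''$, and hence $z'$. Thus the ancestors of $z$ form a source component.

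Now choose an arbitrary finite path $\rho_K$ in each source component $K$. We build a path $u$ of $H$, ending in $v$, such that every lift of $u$ contains some $\rho_K$. Start with the trivial path $v$, and treat the vertices $x$ over $v$ one at a time. Let $y$ be the first vertex of the lift of the current $u$ that ends in $x$. By the previous paragraph, some path begins with one of the $\rho_K$ and ends in $y$. Prepend its image to $u$. The lift ending in $x$ now contains $\rho_K$, and later steps preserve this.

Since $u$ occurs infinitely often in π, every lift of π meets source components infinitely often. These are disjoint and closed under predecessors, so the lift lies in a single one, $K$. It therefore contains $\rho_K$ infinitely often. As $\rho_K$ was arbitrary, (b) follows. □

### 3.2 Definition of Frames

Fix an automaton. A frame describes a part of its game along each path of a graph.

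**Definition 4.** A *frame* is a graph in which every vertex $v$ carries a letter $a_v$ and a set $U_v\subseteq Q$, such that:

1. every $q\in U_v\setminus N$ has a move into $U_v$ under the letter $a_v$;
2. if $v\to v'$ and $q\in U_v\cap N$, then $q^+\in U_{v'}$.

For an infinite path $\pi=v_0v_1\ldots$, let $U(\pi)=\{(q,i): q\in U_{v_i}\}$. We regard $U(\pi)$ as a game by keeping only the moves that stay inside it. Every position has such a move. A Markov chain is a frame with $U_s=Q$ for all $s$.

### 3.3 Extension of a Frame

Let $H$ be a frame, and let $D\subseteq Q$ be a nonempty set with owner $P$. Write $W_D(\pi)$ for the set of positions from which $P$ can win $U(\pi)$ while visiting only nodes of $D$. We describe this set by a cover of $H$.

For a vertex $v$ and a set $T\subseteq U_v\cap N\cap D$, the *local game* is played on $U_v$ under the letter $a_v$. Player $P$ loses as soon as the play is outside $D$. At a next node the play stops, and $P$ wins iff that node is in $T$. Infinite plays are decided by $\mathcal F$. Let $U_{(v,T)}$ be the set of nodes from which $P$ wins this game. Then

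$$U_{(v,T)}\subseteq U_v\cap D,\qquad U_{(v,T)}\cap N=T. \tag{1}$$

**Definition 5.** The *extension* $H[D]$ has these pairs $(v,T)$ as vertices, with letter $a_v$ and set $U_{(v,T)}$. It has an edge $(v,T)\to(v',T')$ iff $v\to v'$ and

$$T=\{q\in U_v\cap N\cap D:\ q^+\in U_{(v',T')}\}. \tag{2}$$

**Lemma 3.** *The graph $H[D]$ is a frame and a cover of $H$. For every infinite path π of $H$:*

*(a) if $\hat\pi$ is a lift of π and $P$ wins $U(\hat\pi)$ from a position, then $P$ wins $U(\pi)$ from that position;*

*(b) some lift $\hat\pi$ has $U(\hat\pi)=W_D(\pi)$, and $P$ wins this game from every position.*

*Proof.* Equation (2) determines $T$, so $H[D]$ is a cover.

Consider a node of $U_{(v,T)}\setminus N$. If $P$ moves there, some move stays in $U_{(v,T)}$. Otherwise all moves into $U_v$ stay in $U_{(v,T)}$, and there is at least one. By (1) and (2), next nodes of $U_{(v,T)}$ lead into $U_{(v',T')}$ along every edge. Hence $H[D]$ is a frame. Moreover, only a choice of $P$ can take a play of $U(\pi)$ out of $U(\hat\pi)$, which gives (a).

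For (b), let $W_i=\{q:(q,i)\in W_D(\pi)\}$ and $T_i=W_i\cap N$. A strategy witnessing membership in $W_D(\pi)$ keeps the play inside $W_D(\pi)$. It therefore wins the local game of $(v_i,T_i)$. Conversely, a strategy that wins this local game can be continued by a witnessing strategy from the node of $T_i$ that it reaches, if any. So $W_i=U_{(v_i,T_i)}$.

A next node $q$ is in $T_i$ iff $q\in U_{v_i}\cap D$ and $q^+\in W_{i+1}$. This is (2), so the pairs $(v_i,T_i)$ form the required lift. The witnessing strategies win its game from every position. □

## 4 Decision Procedure Based on Frames

A *child* of a nonempty set $C\subseteq Q$ is a maximal nonempty subset of $C$ whose owner differs from that of $C$. The next lemma is a form of the classical argument of [10], [11].

**Lemma 4.** *Let π be an infinite path of a frame whose sets are contained in $C$. If $W_D(\pi)=\emptyset$ for every child $D$ of $C$, then the owner of $C$ wins $U(\pi)$ from every position.*

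*Proof.* Let $P$ own $C$. Then $P$ owns every nonempty subset of $C$ that is contained in no child. In particular, $P$ wins all plays if there are no children.

Otherwise, for each child $D$ and each position, determinacy gives $P$ a strategy under which every play is won by $P$ or leaves $D$. Let $P$ use these strategies for the children in cyclic order. When the play is outside the current child, $P$ lets one more move be made and then turns to the next child.

If there are finitely many switches, the last strategy wins the play. If there are infinitely many, the set of nodes visited infinitely often is contained in no child. So $P$ wins in this case too. □

The following algorithm takes a strongly connected frame $H$ whose sets are contained in $C$.

**Algorithm 1** Wins($H,C$)

```
for each child D of C do
    for each source component K of H[D] do
        if some vertex x of K has U_x ≠ ∅ and Wins(K, D) then
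            return false
return true
```

The depth of recursion is at most $|C|$. There are finitely many source components in each call, since each has a vertex over every vertex of $H$. So the result is well defined even for infinite $H$.

**Theorem 5.** *For every generic path π of $H$, Wins$(H,C)$ returns true iff the owner of $C$ wins $U(\pi)$ from every position.*

*Proof.* We use induction on $|C|$. Let $P$ own $C$, so that the opponent owns its children.

Suppose that the algorithm returns false because of $D$ and $K$. By Lemma 2, π has a lift $\hat\pi$ that is generic in $K$. It visits every vertex of $K$, so $U(\hat\pi)$ is nonempty. By induction the opponent wins $U(\hat\pi)$ from every position. By Lemma 3(a), the opponent wins $U(\pi)$ from these positions.

Conversely, suppose that $P$ does not win from some position. By Lemma 4, $W_D(\pi)\neq\emptyset$ for some child $D$. Take the lift $\hat\pi$ of Lemma 3(b). By Lemma 2 it is generic in a source component $K$ of $H[D]$, and some set of $K$ is nonempty. The opponent wins $U(\hat\pi)$ from every position, so Wins$(K,D)$ is true by induction. Hence the algorithm returns false. □

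## 5 Model Checking Based on Frames

### 5.1 Selecting a Component

Let $M$ be a settling Markov chain. The graph $M[Q]$ has vertices $(s,T)$ with $T\subseteq N$. For a formula, it is the product of $M$ with a subset graph: $T$ lists the true next subformulas if Eve owns $Q$, and the false ones otherwise.

Each infinite path π of $M$ has a *true lift*, the one given by Lemma 3(b) for $D=Q$. Its sets describe the winning region of the owner of $Q$. Call a vertex $x$ *positive* if either Eve owns $Q$ and $q_0\in U_x$, or Adam owns $Q$ and $q_0\notin U_x$. Then π is accepted iff its true lift starts at a positive vertex.

For each bottom component $B$ of $M$, we select one source component of $B[Q]$.

**Algorithm 2** Select($B$)

```
keep the source components K of B[Q] for which Wins(K, Q) is true
fix a state s of B
among their vertices (s, T), choose one with |T| largest
return the component K_B that contains it
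```

**Theorem 6.** *The component $K_B$ is defined. Every generic path of $B$ has exactly one lift in $K_B$, namely its true lift.*

*Proof.* Let π be generic in $B$. By Lemmas 2 and 3(b) and Theorem 5, its true lift lies in a component that is kept. So the algorithm chooses some vertex $(s,T)$.

By Lemma 2, π has a lift in $K_B$. Let $\hat\pi$ be any such lift. It is generic, so Theorem 5 and Lemma 3(a) give $U(\hat\pi)\subseteq W_Q(\pi)$. Whenever $\hat\pi$ is at $(s,T)$, the true lift is therefore at some $(s,T')$ with $T\subseteq T'$. The choice of $T$ forces $T'=T$.

Thus the two lifts agree at infinitely many times. Since predecessors are unique, they are equal. □

**Example 1.** Let $\varphi=\nu X.\mu Y.((p\wedge\bigcirc X)\vee\bigcirc Y)$, with $\Omega(X)=2$ and $\Omega(Y)=1$. Eve owns $Q$, and its only child $D$ omits ⊤ and the occurrence of $X$. The graph $B[Q]$ has two source components: one with $T=\emptyset$ throughout, and one, $K$, with $T=N$ throughout.

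If no state of $B$ satisfies $p$, then $K[D]$ has a source component with $T=\{\bigcirc Y\}$ throughout, and $K$ is discarded. Otherwise, reading a $p$-state backwards empties that set. All sets in the source component of $K[D]$ are then empty, and $K$ is selected.

### 5.2 Probabilities

Let $R$ be the set of vertices of $M[Q]$ from which some $K_B$ is reachable. The part of $R$ over $B$ is exactly $K_B$, since $B$ is a bottom component and $K_B$ is a source component of $B[Q]$. For $x=(s,T)$, let $y_x$ be the probability that the true lift of a random path from $s$ starts at $x$. Then $\Pr_M(\mathcal A)$ is the sum of $y_x$ over the positive vertices $x$ over $s_0$.

**Theorem 7.** *(a) We have $y_x>0$ iff $x\in R$. Hence $\Pr_M(\mathcal A)>0$ iff some vertex of $R$ over $s_0$ is positive, and $\Pr_M(\mathcal A)=1$ iff all of them are.*

*(b) If $M$ is finite, then $(y_x)_{x\in R}$ is the unique solution of the following system, in which all vertices range over $R$:*

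$$y_{(s,T)}=\sum_{(s,T)\to(s',T')}\delta(s,s')\,y_{(s',T')},\qquad \sum_T y_{(s,T)}=1\quad(s\in S). \tag{3}$$

*Proof.* The true lift of a suffix is a suffix of the true lift. By Theorem 6, the true lift almost surely enters some $K_B$, so $y$ vanishes outside $R$. The equations (3) follow from the Markov property and the uniqueness of predecessors. The second equation gives a nonzero value in each $K_B$, and the first passes this on to all ancestors. This proves (a).

Let $y'$ be another solution. On $K_B$, put $\lambda=\max_x y'_x/y_x$. The vector $\lambda y-y'$ is nonnegative on $K_B$, has a zero there, and satisfies the first equation. Zeros then pass to all successors, so it vanishes on $K_B$. The second equation gives $\lambda=1$.

Now let $e_s=\sum_T|y_{(s,T)}-y'_{(s,T)}|$. We have shown that $e$ vanishes on bottom components. Uniqueness of predecessors gives $e_s\le\sum_{s'}\delta(s,s')e_{s'}$. A bottom component is reached almost surely, so iterating this inequality yields $e=0$. □

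### 5.3 Complexity Issues

Time is measured on a random access machine.

**Theorem 8.** *Let $M$ be a finite Markov chain with $m$ transitions. Let φ have $n$ next operators and index at most $d$, where $d\ge2$. Whether $\Pr_M(\varphi)=1$, and whether $\Pr_M(\varphi)>0$, can be decided in time*

$$(d+1)^n\cdot m\cdot\tau,$$

*where $\tau=|\varphi|^{O(1)}$ for guarded φ and $\tau=|\varphi|^{O(\log d)}$ in general. The exact probability takes additional time $2^{O(n)}|M|^{O(1)}$.*

*Proof.* Under a parity condition, a set $C$ has at most one child. It consists of the nodes of $C$ whose priority is at most the largest priority in $C$ that favours the other player. So all calls follow one chain $Q=C_1\supset\dots\supset C_h$, with $h\le\min(d,|Q|)$.

By (1), a vertex of an extension by $C_j$ is a tuple $(s,T_1,\dots,T_j)$ with

$$N\supseteq T_1\supseteq\dots\supseteq T_j.$$

There are $(j+1)^n$ such chains of sets, since each next node is described by the number of sets that contain it. An edge is determined by a transition of $M$ and the sets at its target. The extensions by $C_j$ built in different calls are disjoint, since they lie over different components. Together they have at most $m(j+1)^n$ vertices and as many edges.

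Source components and $R$ are found in linear time. Each edge takes polynomial time in $|\varphi|$ to construct. Each vertex requires solving one local game. For guarded φ, its only cycles are the loops at ⊤ and ⊥, so this takes linear time. In general it is a parity game with $O(|\varphi|)$ nodes and $d$ priorities, which is solvable in time $|\varphi|^{O(\log d)}$ [15]. Theorem 7 now gives both claims. □

A different implementation of the same procedure saves space. The next theorem covers alternating Rabin, Streett and Emerson–Lei automata, since their transition formulas can be written with choice and test nodes.

**Theorem 9.** *For a finite Markov chain $M$, an automaton $\mathcal A$ whose family $\mathcal F$ is given by a Boolean circuit, and a rational ρ, each of the problems*

$$\Pr\nolimits_M(\mathcal A)=1,\qquad \Pr\nolimits_M(\mathcal A)>0,\qquad \Pr\nolimits_M(\mathcal A)\ge\rho$$

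*is PSPACE-complete. The same holds for νTL formulas, guarded or not.*

*Proof.* Hardness holds already for LTL [4], [5], which has a linear translation into guarded νTL.

For a chain of children $Q=C_1\supset\dots\supset C_j$, let $G_j=B[C_1]\cdots[C_j]$, with nothing discarded. Its vertices $(s,T_1,\dots,T_j)$ have polynomial length. Finite Muller games are solvable in polynomial space by McNaughton's algorithm [10], [16]. So the vertices, sets and edges of $G_j$ can be computed in polynomial space. By Savitch's theorem, so can reachability in $G_j$ and membership in a source component.

By induction, each frame $H$ passed to Wins with $C_j$ is a source component of $G_j$. Indeed, $H[C_{j+1}]$ is then closed under predecessors in $G_{j+1}$, so its source components are those of $G_{j+1}$ that lie over $H$. We may therefore represent a frame by one of its vertices. Children and representatives are enumerated in polynomial space, and the recursion has depth at most $|Q|$. Thus Select and membership in $R$ take polynomial space. Theorem 7(a) settles the first two problems.

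The system (3) has exponential size, and its entries are computable in polynomial space. Its solution is unique, so multiplication by the transposed matrix gives a square nonsingular system. Integer determinants are computable in polylogarithmic space [17], [18]. By Cramer's rule, and recomputing entries on demand, we can compare the probability with ρ in polynomial space. □

### 5.4 Probabilistic Pushdown Automata

A *head* of a pushdown automaton is a control state together with a top stack symbol. In a probabilistic pushdown automaton Δ, each head carries a letter and a rational distribution on its rules. A rule changes the control state and replaces the top symbol by at most two symbols. Runs start with one symbol on the stack, and we assume as usual that they never empty it.

**Theorem 10.** *Deciding whether almost every run of Δ satisfies a νTL formula is EXPTIME-complete. The same holds for automata whose family $\mathcal F$ is given by a Boolean circuit.*

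*Proof.* Hardness holds for LTL [20]. For the upper bound we decompose runs as in [19], [20].

Cut a run at the configurations after which the stack is never shorter than it is there. The resulting *segments* are single steps that do not pop, and paths from a push to the first return to the earlier height. We ignore the stack below the top symbol at the start of a segment.

Let $f(g)$ be the probability that a run from the head $g$ alone never empties its stack. Call $g$ a *hub* if $f(g)>0$. The initial head has $f=1$, and the hubs are computable in polynomial space [19], [20]. The first segments of a run are $\gamma_1,\dots,\gamma_i$, ending with head $g'$, with probability $\Pr(\gamma_1)\cdots\Pr(\gamma_i)f(g')$.

The word of a run is therefore generated by a countable Markov chain $M$, whose states are the hubs and the inner positions of segments between hubs. At a hub $g$, it chooses a segment γ ending with head $g'$ with probability $\Pr(\gamma)f(g')/f(g)$, and then traverses γ. The successive hubs form a finite chain. In a bottom component, each of the countably many finite sequences of segments almost surely occurs infinitely often. So $M$ is settling, and Theorem 7(a) applies.

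It remains to run the procedure on $M$. Consider the graphs $G_j$ from the previous proof. A source component consists of its vertices over hubs and the lifted segments that end in them. Join two vertices over hubs when a lifted segment leads from one to the other. The source components of this finite graph correspond exactly to those of $G_j$.

Lifts are computed by a deterministic finite automaton that reads heads backwards. Its states $(g,T_1,\dots,T_j)$ are exponentially many. The head sequences of the segments between two hubs form a context-free language with a grammar of polynomial size. By intersecting the two, we decide in exponential time whether two vertices are joined. In the same way we decide whether they are joined through a vertex with a nonempty set.

This is all that Wins needs. In Select we take $s$ to be a hub, and the part of $R$ over hubs is found by the same reachability computation. There are only exponentially many chains of children, so the total time is exponential. □

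## 6 Lower Bounds

### 6.1 Comparing Numbers by Priorities

Fix $d\ge2$. List $1,\dots,d+1$ as $r_0,\dots,r_d$, with the odd numbers first in decreasing order, followed by the even numbers in increasing order. List $1,\dots,d$ as $u_1,\dots,u_d$, with the even numbers first in decreasing order, followed by the odd numbers in increasing order. For $d=4$, the lists are $5,3,1,2,4$ and $4,2,1,3$.

**Lemma 11.** *The number $\max(u_c,r_e)$ is even iff $c\le e$.*

*Proof.* Consider the set of $r$ for which $\max(u,r)$ is odd. For even $u$, it consists of the odd numbers above $u$. For odd $u$, it consists of all odd numbers and the even numbers below $u$. For $u_1$ this set is $\{r_0\}$, and passing from $u_c$ to $u_{c+1}$ adds exactly $r_c$. □

### 6.2 The Formulas

We use propositions $\#,t,b_0,\dots,b_d$. A *block* is the letter $\{\#\}$ followed by at least two rows of $k\ge1$ letters each. Every letter of a row contains exactly one $b_c$, and $c$ is its *entry*. The proposition $t$ holds exactly in the rows before the last. A block is *correct* if each entry is at most the entry of the last row in the same column.

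Let $\sigma_j$ be μ for odd $j$ and ν for even $j$. Using a fresh variable $V$ in each copy of Skip, define

$$
\begin{aligned}
\varphi_{k,d}&=\sigma_dX_d.\cdots\sigma_1X_1.\big((\#\wedge \mathrm{Start})\vee(\neg\#\wedge\mathrm{Follow})\big),\\
\mathrm{Start}&=\mathrm{Skip}(X_1)\vee\big(\mathrm{Skip}(X_2)\wedge\bigcirc\mathrm{Pick}\big),\\
\mathrm{Skip}(X)&=\mu V.\bigcirc\big((\#\wedge X)\vee(\neg\#\wedge V)\big),\\
\mathrm{Pick}&=\mu Y.\Big(\neg t\vee\big(\bigcirc Y\wedge\textstyle\bigwedge_{c=1}^d(\neg b_c\vee X_{u_c})\big)\Big),\\
\mathrm{Follow}&=\mu Z.\bigcirc^k\Big((t\wedge Z)\vee\big(\neg t\wedge\textstyle\bigvee_{e=0}^d(b_e\wedge \mathrm{Out}_e)\big)\Big).
\end{aligned}
$$

Here $\mathrm{Out}_e=\mathrm{Skip}(X_{r_e})$ if $r_e\le d$. If $r_e=d+1$, then $\mathrm{Out}_e$ is *true* when $d+1$ is even and *false* otherwise.

The formula is guarded and has size $k+O(d)$. Giving $X_j$ priority $j$ and all other variables priority 1 shows that its index is at most $d$.

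**Lemma 12.** *An infinite sequence of blocks satisfies $\varphi_{k,d}$ iff infinitely many of its blocks are correct.*

*Proof.* We may disregard moves after which the opponent wins at once on a literal. The game then has one round for each block, which takes one of three forms.

1. Eve *passes* by choosing $\mathrm{Skip}(X_1)$. The largest priority of the round is 1.
2. Eve does not pass, and Adam *concedes* by choosing $\mathrm{Skip}(X_2)$. The largest priority is 2.
3. Eve does not pass, and Adam uses Pick to *challenge* an entry $c\ge1$ before the last row. The play visits $X_{u_c}$, and Follow takes it down the column to the last entry $e$.

In the third case, if $r_e\le d$, the round ends at the next block with largest priority $\max(u_c,r_e)$. If $r_e=d+1$, the game is decided, and Eve wins iff $\max(u_c,r_e)$ is even. By Lemma 11, this maximum is even iff $c\le e$.

Suppose that infinitely many blocks are correct. Eve passes exactly in the incorrect ones. In a correct block she either wins outright or obtains an even maximum of at least 2. All other rounds have maximum 1. So she wins.

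Suppose that only finitely many blocks are correct. When Eve does not pass, Adam concedes in correct blocks and challenges an offending entry in the others. He never loses outright. Unless he wins outright, all but finitely many rounds have an odd maximum. So he wins. □

### 6.3 The Reduction

Consider a constraint satisfaction instance with $k$ variables over $\{0,\dots,d\}$, in which each constraint is given by its list of allowed tuples. We use two published results.

- Under SETH, for every domain size $b\ge2$ and $\varepsilon>0$, there is an arity for which the problem cannot be solved in time $(b-\varepsilon)^k$ times a polynomial [21, Theorem 2].
- Under ETH, the problem with binary constraints and domain size $k$ cannot be solved in time $2^{o(k\log k)}$. This holds already for its special case $k\times k$-Clique [22].

**Theorem 13.** *Given a finite Markov chain $M$ and a guarded formula φ, consider the task of distinguishing $\Pr_M(\varphi)=1$ from the case that no path from $s_0$ satisfies φ.*

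*(a) Under SETH, for every $d\ge2$ and $0<\varepsilon<d$, this cannot be done for formulas of index at most $d$ in time $(d+1-\varepsilon)^{|\varphi|}(|\varphi|+|M|)^{O(1)}$.*

*(b) Under ETH, it cannot be done for all guarded formulas in time $2^{o(|\varphi|\log|\varphi|)}|M|^{O(1)}$.*

*Both bounds therefore apply to almost-sure model checking and to ordinary model checking.*

*Proof.* Take an instance with $\ell\ge1$ constraints. Call a block *legal* if it has $\ell+1$ rows, all rows have the same sum of entries, and row $i$ satisfies constraint $i$ for each $i\le\ell$.

In a legal and correct block, every row is bounded by the last row and has the same sum. So all rows are equal, and they form a solution. Conversely, repeating a solution $\ell+1$ times gives a legal and correct block.

A graph of polynomial size generates the legal blocks. It has an initial state labelled $\{\#\}$. Each other state records the common sum, the row, the column, the current entry and the partial sum. In the first $\ell$ rows it also records an allowed tuple, chosen on entering the row, with which the entries must agree. The last row returns to the initial state.

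Keep only the states on cycles through the initial state. If there are none, the instance has no solution. Otherwise, let $M$ choose successors uniformly.

Every path of $M$ from the initial state spells a sequence of legal blocks, and almost surely each legal block occurs infinitely often. By Lemma 12, $\Pr_M(\varphi_{k,d})=1$ if there is a solution. If there is none, no such path satisfies $\varphi_{k,d}$.

For fixed $d$ we have $|\varphi_{k,d}|=k+O(1)$, so (a) follows from [21]. For (b), write each of the $k$ values as two digits in base $\lceil\sqrt k\rceil$. This gives $2k$ variables and $d<\sqrt k$. The formula then has size $O(k)$, even when measured in bits, and [22] applies.

Finally, all paths from $s_0$ satisfy the dual of $\varphi_{k,d}$ iff there is no solution. The dual is guarded and has the same size and index. This gives the claim about ordinary model checking. □

## 7 Related Work

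Courcoubetis and Yannakakis [5] analyse products with a Markov chain through components that contain lifts of all finite paths of a bottom component. Lemma 2 is an argument of that kind. Couvreur, Saheb and Sutre [6] use the backward determinism of the LTL tableau to obtain a linear system like (3). Bustan, Rubin and Vardi [7] treat alternating Büchi automata by tracking both the states that accept a suffix and those that reject it. The new step here is to iterate the cover construction along the recursion of [10], [11], with one nested set for each level.

Baier et al. [23] check Markov chains against unambiguous automata in NC, and derive polynomial space for LTL in the way we do for thresholds. Li, Schewe and Vardi [24] translate alternating weak automata with $n$ states into unambiguous ones with about $(0.53n)^n$ states. Our graph $R$ is smaller because it may be wrong on a null set of paths.

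Niwiński, Parys and Skrzypczak [25] handle arbitrary parity conditions on random infinite trees. Their algorithm for this more general setting uses the theory of the reals and takes triply exponential time.

For ordinary verification, general acceptance conditions are expensive. Safra and Vardi [26] show that temporal logic with Emerson–Lei automata as connectives is EXPSPACE-complete. Theorem 9 shows that such conditions cause no similar jump for Markov chains.

Casares et al. [27] derive ETH lower bounds for Rabin games from $k\times k$-Clique, and also encode comparisons in the winning condition. In Section 6 a single parity condition suffices, because the values are stored in the word.

## 8 Conclusion

We have shown that almost-sure model checking of finite Markov chains against full νTL is PSPACE-complete. For each fixed index $d\ge2$, its exponential cost is $(d+1)^n$, which is optimal under SETH. The bound $2^{O(|\varphi|)}$ sought in [1] thus holds for almost all paths at every fixed index. Under ETH it fails when the index is unbounded, both for almost all paths and for all paths.

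The procedure has not been implemented. It also does not cover past operators, for which winning regions no longer evolve deterministically backwards. Both are natural subjects for further work.
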